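# FOUR METRICS, FOUR MIXING LAWS: HOW MUCH OF A UNIVERSAL OOD RATE IS UNIFORM

Claude

*Autonomous unpublished manuscript*

## Abstract

An out-of-distribution (OOD) learner trained on in-distribution (ID) data competes with the best ranking in a class on a hidden law that it never samples. Fix the ID law, and let the hidden laws be closed under countable mixtures. For metrics linear in the hidden law, such as AUROC, a recent theorem says that a rate attained on each hidden law is attained uniformly over all of them. We determine what remains of this theorem for three standard nonlinear metrics, and the three answers differ. For AUPR, with either class as positive and any fixed class ratio, a rate $r$ forces the uniform rate $1/\log^2(1/r)$. Exponential convergence on each hidden law thus forces $O(1/n^2)$ in the worst case. For best-threshold detection error, a rate forces uniform convergence, but at no particular speed. For FPR95 with OOD as the positive class, it does not force uniform convergence at all. For exponential rates these conclusions are sharp against every learner. In particular, we construct a family with a countable class and uncountably many ID laws whose AUPR is learnable exponentially fast, although every learner has, for some ID law, worst-case excess at least $c/n^2$ at all large $n$.

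> *Ex pede Herculem.* (From the foot, Hercules.)
> — Latin proverb

## 1 Introduction

A guarantee for OOD detection can hold for each hidden law separately, with constants that depend on the law, or for all hidden laws at once. The first is a *universal* rate and the second a *uniform* one. Anonymous (2026) showed that the two coincide on a *mixture-complete fiber*, a set of problems that share an ID law and whose hidden laws are closed under countable mixtures. Their theorem applies to any metric linear in the hidden law. It works because an error on one source remains visible, in proportion to its weight, in every mixture containing that source.

AUROC is linear. Three metrics routinely reported beside it are not: the area under the precision–recall curve (AUPR), the detection error at the best threshold, and the false-alarm rate at 95% OOD recall (FPR95). How far does the theorem extend to them?

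Two sources already show the difficulty. Let one be perfectly separated from the ID data, let the other be harder, and give the harder one weight $t<1$. We construct rankings $g_1,g_2,\dots$ whose AUPR excess is at most $t^K$ for $g_K$, but tends to a constant multiple of $(K+1)^{-2}$ as $t\uparrow1$. A countable average of weights below one is again below one. Every mixture therefore sees exponential convergence, while the worst case decays quadratically.

**Main result.** This example is extremal. On a mixture-complete fiber, a universal AUPR rate $r$ implies the uniform rate $1/\log^2(1/r)$ for the same learner (Theorem 3.2). For detection error it implies uniform convergence (Theorem 4.2), which can be arbitrarily slow. For FPR95 the worst-case excess can tend to one. For each of the three metrics we construct an exponentially learnable family on which no learner does better (Theorem 6.1). Table 1 summarizes the results.

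*Table 1: What a universal rate implies for the worst-case excess $W_n$ on a mixture-complete fiber. The last column holds for every learner, on some fiber of a constructed exponentially learnable family.*

| Metric | A rate $r$ gives | An exponential rate gives | Lower bound |
|---|---|---|---|
| AUROC (Anonymous, 2026) | $O(r(cn))$ | $O(e^{-cn})$ | — |
| AUPR-In, AUPR-Out | $O(\log^{-2}(1/r(cn)))$ | $O(n^{-2})$ | $\Omega(n^{-2})$ |
| Detection error | $o(1)$ | $o(1)$ | any prescribed $a_n\downarrow0$ |
| FPR95, OOD positive | nothing | nothing | $W_n\to1$ |

**Where the exponent comes from.** Baire's theorem makes a rate uniform over small contaminations $(1-t)Q_0+tQ$ of one hidden law $Q_0$. It remains to extrapolate from small $t$ to $t=1$. For AUROC this means extending a line. AUPR is analytic in $t$, but its singularities can approach $t=1$. We show that $2K$ evaluations, with coefficients of size $e^{O(K)}$, recover its value there to within $O(K^{-2})$. The matching example perturbs an ROC curve by a Jacobi polynomial, and must keep the curve monotone and the excess nonnegative on every mixture.

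**Relation to prior work.** Fibers, mixture completion and the linear case are due to Anonymous (2026, Theorem 3.3 and Proposition D.1), and our Lemma 2.2 is an approximate form of their Lemma 3.2. Universal rates follow Bousquet et al. (2021); Høgsgaard et al. (2026) compare them with uniform rates for squared loss. The category argument is that of the uniform boundedness principle (Banach & Steinhaus, 1927), which has a polynomial version (Mazur & Orlicz, 1934) and a version for rates (Deutsch & Hundal, 2010). Loss of accuracy in analytic continuation is classical (see Trefethen, 2020). Pairing polynomial approximation with moment matching is standard in functional estimation (Lepski et al., 1999; Cai & Low, 2011), where an endpoint singularity also produces an error $K^{-2}$ (Wu & Yang, 2016). Our lower bounds hide a key in linear equations, as in the secret sharing of Blakley (1979). On the metrics themselves, Boyd et al. (2012) study the attainable range of AUPR, and Movahhedrad et al. (2026) ask when AUROC comparisons survive a change of population mix. To our knowledge, the transfer theorems for AUPR and detection error, and the matching constructions, are new.

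## 2 Metrics on a fiber

**Rank laws.** A domain $(P,Q)$ consists of an ID law and a hidden law on a separable metric space $\mathcal X$. A ranking $g:\mathcal X\to\mathbb R$ gives high scores to inputs it considers ID. We fix a nonempty class $\mathcal G$ of rankings, with a sigma field making $(g,x)\mapsto g(x)$ measurable. For independent $Z\sim Q$ and $\xi\sim\mathrm{Unif}[0,1]$, the *rank law* $\nu(g,Q)$ is the law of
$$P\{x:g(x)<g(Z)\}+\xi\,P\{x:g(x)=g(Z)\}.$$
It is a law on $[0,1]$, and it is linear in $Q$ under countable mixtures. Its distribution function $G(u)$ is the ROC curve: the OOD recall at false-alarm rate $u$, with ties broken at random. We put $G(u)=1$ for $u\ge1$, $F(u)=1-G(1-u)$, and $q(v)=\inf\{u\ge0:G(u)\ge v\}$.

**Metrics.** Let $\lambda\in(0,\infty)$ be the ratio of ID to OOD test inputs. We write each metric as a loss:
$$\Phi_{\rm roc}(\nu)=\int_0^1(1-G(u))\,du,\qquad \Phi_{\rm det}(\nu)=\tfrac12\min_{u\ge0}\big(u+1-G(u)\big),\qquad \Phi_{\rm fpr}(\nu)=q(0.95),$$
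$$\Phi_{\rm in}(\nu)=\int_0^1\frac{F(u)}{\lambda u+F(u)}\,du,\qquad \Phi_{\rm out}(\nu)=\int_0^1\frac{\lambda q(v)}{v+\lambda q(v)}\,dv .$$
The last two are one minus AUPR with ID, respectively OOD, as the positive class (Hendrycks & Gimpel, 2017). Detection error is as in Lee et al. (2018); its minimum exists because $G$ is upper semicontinuous. FPR95 is as in Hendrycks et al. (2019). The other convention for FPR95, which sets the threshold on ID data, is linear and behaves like AUROC. All five losses lie in $[0,1]$ and are largest at $\nu=\delta_1$.

Let $d$ be the Lévy distance. It makes the laws on $[0,1]$ a compact space, metrizes weak convergence, and is at most total variation. If $d(\nu,\tilde\nu)<\eta$, then
$$\tilde G(u+\eta)\ge G(u)-\eta\quad\text{for all }u,\tag{1}$$
so $\Phi_{\rm det}$ is 1-Lipschitz. Weak convergence implies almost everywhere convergence of $F$ and $q$, so $\Phi_{\rm roc}$, $\Phi_{\rm in}$ and $\Phi_{\rm out}$ are also continuous.

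**Fibers and rates.** For a metric $\Phi$ put $L_Q(g)=\Phi(\nu(g,Q))$ and $b(Q)=\inf_{g\in\mathcal G}L_Q(g)$. A learner $A$ is a sequence of Markov kernels from samples $S_n\sim P^n$ to $\mathcal G$. A *fiber* is a family $\{(P,Q):Q\in\mathcal Q\}$ with one ID law, and it is *mixture-complete* if $\mathcal Q$ is closed under countable mixtures. The output $A(S_n)$ has the same law throughout a fiber. Write
$$e_n(Q)=\mathbb E\,L_Q(A(S_n))-b(Q),\qquad W_n=\sup_{Q\in\mathcal Q}e_n(Q).$$
A *rate* is a positive nonincreasing function $r$ on $(0,\infty)$ that tends to zero. The learner *attains* $r$ on a family if each domain has constants $C,c>0$ with $e_n(Q)\le Cr(cn)$ for all $n$. The exponential rate is $r(x)=e^{-x}$. The *value* of a fiber is $V=\inf_\mu\sup_Q\big(\int L_Q\,d\mu-b(Q)\big)$, where $\mu$ ranges over laws on $\mathcal G$.

**Lemma 2.1 (A rate is uniform near one hidden law).** *Let $\Phi$ be continuous, and let a learner attain $r$ on a mixture-complete fiber. There are $Q_0\in\mathcal Q$, $\varepsilon\in(0,1)$ and $k\in\mathbb N$ such that*
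$$e_n\big((1-t)Q_0+tQ\big)\le k\,r(n/k)\qquad\text{for all }n\ge1,\ Q\in\mathcal Q,\ t\in[0,\varepsilon].$$

*Proof.* The probability vectors $w\in\ell^1(\mathcal Q)$ form a complete metric space, and each defines a law $Q_w\in\mathcal Q$. The function $\Phi$ is uniformly continuous, and $d(\nu(g,Q_w),\nu(g,Q_{w'}))\le\|w-w'\|_1$. So the maps $w\mapsto L_{Q_w}(g)$ are equicontinuous over $g$, and $b(Q_w)$ and $e_n(Q_w)$ are continuous in $w$.

The closed sets $\{w:e_n(Q_w)\le k\,r(n/k)\text{ for all }n\}$, $k\in\mathbb N$, cover the space. By Baire's theorem one of them contains a closed ball of some radius $2\varepsilon<2$ about some $w_0$. Take $Q_0=Q_{w_0}$. □

**Lemma 2.2 (The optimum inherits linear relations).** *Suppose that $e_n\to0$ at hidden laws $Q,Q_1,\dots,Q_N$ of a fiber, and that $|L_Q(g)-\sum_ic_iL_{Q_i}(g)|\le\eta$ for all $g\in\mathcal G$. Then, for all $n$,*
$$e_n(Q)\le2\eta+\sum_i|c_i|\,e_n(Q_i).$$

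*Proof.* Averaging over the output law at time $n$ preserves the assumed inequality. Letting $n\to\infty$ gives $|b(Q)-\sum_ic_ib(Q_i)|\le\eta$. Combine this with the averaged inequality at time $n$. □

For AUROC, $L_Q$ is an exact linear combination of the losses at $t=0$ and $t=\varepsilon$. The two lemmas then recover $W_n=O(r(n/k))$.

## 3 Mixing makes AUPR rates logarithmically uniform

For AUPR we use an approximate linear relation whose coefficients do not depend on the ranking.

**Lemma 3.1 (Extrapolating AUPR).** *Let $\Phi\in\{\Phi_{\rm in},\Phi_{\rm out}\}$, $B\ge1$ and $\tau\in(0,1)$. There is $M=M(\lambda,B,\tau)\ge2$ with the following property. For every integer $K\ge1$ there are nodes $t_1,\dots,t_{2K}\in(0,\tau]$ and reals $c_i$ with $\sum_i|c_i|\le M^K$ such that*
$$\Big|\Phi(\nu_1)-\sum_ic_i\,\Phi\big((1-t_i)\nu_0+t_i\nu_1\big)\Big|\le\frac M{K^2}$$
*whenever $\nu_1\le B\nu_0$ as measures.*

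*Proof.* *Two kernels.* With $D=\lambda u+F$ in the first formula and $D=\lambda u+G$ in the second,
$$\Phi_{\rm in}=1-\int_0^1\frac{\lambda u}{D}\,du,\qquad \Phi_{\rm out}=\lambda\log(1+\lambda)-\lambda\int_0^1\Big(\log D+\frac{\lambda u}{D}\Big)du.\tag{2}$$
The first is immediate. For the second, suppose first that $\nu$ has a positive continuous density. Substituting $v=G(u)$ gives $\Phi_{\rm out}=\int(\lambda u/D)(dD-\lambda\,du)$, and integration by parts gives (2). Such laws are dense. Both sides are continuous in $\nu$, the right side because $\lambda u\le D\le1+\lambda$, so (2) holds for all laws.

Let $D_t$ belong to $(1-t)\nu_0+t\nu_1$. Put $\sigma(u)=D_1(u)/D_0(u)$ and $\alpha=\lambda/(1+\lambda)$. Then $\alpha u\le\sigma(u)\le B$, and
$$\frac{\lambda u}{D_t}=\frac{\lambda u}{D_1}\cdot\frac{\sigma}{1-t+t\sigma},\qquad \log D_t=\log D_1+\log\frac{1-t+t\sigma}{\sigma}.\tag{3}$$

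*The coefficients.* Let $T_K$ be the Chebyshev polynomial and set
$$p(\sigma)=\left(\frac{1-T_K(1-2\sigma/B)}{2K^2\sigma/B}\right)^2 .$$
This is a polynomial of degree $2K-2$ with $p(0)=1$. At $\sigma=B\sin^2\varphi$ it equals Jackson's kernel $\big(\sin K\varphi/(K\sin\varphi)\big)^4$. Hence $0\le p(\sigma)\le B^2\psi(K^2\sigma)$ on $(0,B]$, where $\psi(x)=\min\{1,x^{-2}\}$.

Let $N=2K$, $z_i=(1+i/N)/\tau$ and $t_i=1/(1+z_i)$ for $1\le i\le N$. Since $\deg p<N$, partial fractions give
$$R(\sigma):=\frac{p(\sigma)}{\prod_i(1+\sigma/z_i)}=\sum_i\frac{c_iz_i}{\sigma+z_i},\qquad c_i=\frac{p(-z_i)}{\prod_{j\ne i}(1-z_i/z_j)}.$$
Evaluating at zero shows that $\sum_ic_i=1$. Also $0\le R\le p$ on $[0,B]$.

The bound $1\le T_K(x)\le(2x)^K$ for $x\ge1$ gives $|p(-z_i)|\le B^2(2+8/\tau)^{2K}$. Moreover
$$\prod_{j\ne i}\Big|1-\frac{z_i}{z_j}\Big|\ge\frac{(i-1)!\,(N-i)!}{(2N)^{N-1}}\ge\frac{(N-1)!}{(4N)^{N-1}}\ge(4e)^{-N}.$$
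Thus $\sum_i|c_i|\le M^K$ for a suitable $M$.

*The error.* The function $R$ controls both kernels in (3):
$$\sum_i\frac{c_i\,\sigma}{1-t_i+t_i\sigma}=1-(1-\sigma)R(\sigma),\qquad \sum_ic_i\log\frac{1-t_i+t_i\sigma}{\sigma}=\int_\sigma^1\frac{R(x)}x\,dx.\tag{4}$$
The first identity follows from $\sigma/(1-t_i+t_i\sigma)=1-(1-\sigma)z_i/(\sigma+z_i)$. In the second, both sides vanish at $\sigma=1$ and have derivative $-R(\sigma)/\sigma$.

Let $\Psi(y)=\int_y^\infty\psi(x)\,dx/x$. Both $\psi$ and $\Psi$ are nonincreasing and have integral $2$ over $(0,\infty)$. At $\sigma=\sigma(u)$ we have $\min\{\sigma,1\}\ge\alpha u$, so
$$|(1-\sigma)R(\sigma)|\le B^3\psi(K^2\alpha u),\qquad \Big|\int_\sigma^1\frac{R(x)}x\,dx\Big|\le B^2\Psi(K^2\alpha u).$$
Each bound integrates over $u$ to at most $2B^3/(\alpha K^2)$. Since $\lambda u/D_1\le1$ and $\sum_ic_i=1$, equations (2)–(4) prove the lemma after enlarging $M$. □

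**Theorem 3.2 (The mixing law for AUPR).** *Let $\Phi\in\{\Phi_{\rm in},\Phi_{\rm out}\}$ and $\lambda\in(0,\infty)$. If a learner attains a rate $r$ on a mixture-complete fiber, then there are $C,c>0$ such that*
$$W_n\le\frac{C}{\log^2\big(2+1/r(cn)\big)}\qquad\text{for all }n.$$
*In particular, an exponential rate implies $W_n=O(n^{-2})$.*

*Proof.* Take $Q_0,\varepsilon,k$ from Lemma 2.1, and apply Lemma 3.1 with $B=2/\varepsilon$ and $\tau=\varepsilon/2$. Given $Q\in\mathcal Q$, put
$$Q'=(1-\varepsilon/2)Q_0+(\varepsilon/2)Q,\qquad Q_i=(1-t_i)Q'+t_iQ\quad(1\le i\le 2K).$$
Every $g$ satisfies $\nu(g,Q)\le B\nu(g,Q')$, so Lemma 2.2 applies with $\eta=M/K^2$. Each $Q_i$ mixes $Q_0$ with $Q$ and gives $Q$ weight at most $\varepsilon$. Hence, for every $K\ge1$,
$$W_n\le\frac{2M}{K^2}+M^Kk\,r(n/k).$$
For large $n$ take $K=\lfloor\log(1/r(n/k))/(2\log M)\rfloor$, which makes the second term at most $k\sqrt{r(n/k)}$. The finitely many remaining $n$ are absorbed into $C$. □

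## 4 Mixing makes detection error converge uniformly

Detection error needs a different argument, because the best threshold for a mixture may be poor for a component of small weight. The next lemma shows that this does not happen when the components converge much faster than their weights decay.

**Lemma 4.1 (One threshold serves every component).** *Let $\eta>0$ and $\eta_k=\eta4^{-k}$, and let $\nu_1,\nu_2,\dots$ satisfy $d(\nu_j,\nu_k)<\eta_k$ for $j>k$. Put $f_k(u)=u+1-G_k(u)$. Suppose that $w$ is a probability vector with $w_k\ge2^{-k-1}$ for all $k$, and that $u_*$ minimizes $\sum_kw_kf_k$ on $[0,\infty)$. Then $f_k(u_*)\le\min f_k+10\eta$ for every $k$.*

*Proof.* Write $m_k=\min f_k$. By (1), $|m_k-m_1|\le\eta/2$. If $u_1$ minimizes $f_1$, then (1) also gives $f_k(u_1+\eta_1)\le m_1+\eta/2\le m_k+\eta$ for all $k$. Thus $\sum_kw_k(f_k(u_*)-m_k)\le\eta$. The terms are nonnegative and $w_1\ge\frac14$, so $f_1(u_*)\le m_1+4\eta$.

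Comparing $u_*$ with $u_*+\eta_k$ gives
$$\sum_jw_j\big(G_j(u_*+\eta_k)-G_j(u_*)\big)\le\eta_k.$$
Keep only the term $j=k+1$ and use (1):
$$G_{k+1}(u_*)\ge G_{k+1}(u_*+\eta_k)-2^{k+2}\eta_k\ge G_k(u_*)-(1+2^{k+2})\eta_k.$$
These decrements sum to less than $5\eta$. Therefore $f_k(u_*)\le f_1(u_*)+5\eta\le m_k+10\eta$. □

**Theorem 4.2 (The mixing law for detection error).** *If a learner attains some rate for $\Phi_{\rm det}$ on a mixture-complete fiber, then $W_n\to0$.*

*Proof.* Let $r$ be the rate, and suppose that $W_n>6\eta>0$ infinitely often. Choose times $n_k$ and laws $Q_k\in\mathcal Q$ with
$$e_{n_k}(Q_k)>6\eta,\qquad r(n_k/k)\le4^{-k}.$$
Both properties survive passing to a subsequence and renumbering.

*A representation of the optimum.* Enumerate the finite rational mixtures of the $Q_k$. The sum of $e_n$ over the first $m$ of them tends to zero, so some $g_m\in\mathcal G$ has excess at most $1/m$ on each of these $m$ laws. Along a diagonal subsequence in $m$, $\nu(g_m,Q_k)$ converges to a law $\nu_k$ for every $k$. Then
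$$b\Big(\sum_kw_kQ_k\Big)=\Phi_{\rm det}\Big(\sum_kw_k\nu_k\Big)\tag{5}$$
for finitely supported rational $w$. Both sides are continuous in $\ell^1$, so (5) holds for every probability vector. By compactness, pass to a subsequence in $k$ for which $(\nu_k)$ satisfies the hypothesis of Lemma 4.1.

*One hard mixture.* Let $Q_*=\sum_j2^{-j}Q_j$. Fix $k$, put $\beta=2^{-k-1}$, and write $Q_*=(1-\beta)Q'+\beta Q_k$, where $Q'$ has weights $w_j\ge2^{-j-1}$. Use the threshold $u_*$ for these weights in (5). Lemma 4.1 gives
$$b(Q_*)\le(1-\beta)b(Q')+\beta\big(b(Q_k)+5\eta\big).$$
Since $\Phi_{\rm det}$ is concave, every $g$ satisfies $L_{Q_*}(g)\ge(1-\beta)b(Q')+\beta L_{Q_k}(g)$. Subtracting and averaging over the output at time $n_k$,
$$e_{n_k}(Q_*)\ge\beta\big(e_{n_k}(Q_k)-5\eta\big)\ge\eta\,2^{-k-1}\ge\eta\,2^{k-1}r(n_k/k).$$
For any $C,c>0$ this exceeds $Cr(cn_k)$ for large $k$, a contradiction. □

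**Corollary 4.3 (The dichotomy survives).** *For AUPR and for detection error, a mixture-complete fiber is learnable at every rate if $V=0$, and at no rate if $V>0$.*

*Proof.* If $V=0$, draw at time $n$ from a law with worst-case excess at most $r(n)$. If some rate is attained, then $V\le W_n\to0$ by Theorem 3.2 or 4.2. □

## 5 Two sources suffice to lose the rate

A *hard segment* for $\Phi$ consists of laws $\nu_0,\nu_1,\rho_1,\rho_2,\dots$ on $[0,1]$ with the following properties. Write $\nu_t=(1-t)\nu_0+t\nu_1$ and
$$\Delta_K(t)=\Phi\big((1-t)\nu_0+t\rho_K\big)-\Phi(\nu_t).$$

1. For each $t\in[0,1)$ there are $C_t,c_t>0$ with $0\le\Delta_K(t)\le C_te^{-c_tK}$ for all $K$.
2. The *gaps* $d_K=\lim_{t\uparrow1}\Delta_K(t)$ exist, are positive, and are nonincreasing in $K$.
3. The limit $\gamma=\lim_{t\uparrow1}\big(\Phi(\delta_1)-\Phi(\nu_t)\big)$ exists and is positive.

The sign condition in (1) will make $\Phi(\nu_t)$ the optimum of the class. For AUPR we obtain it from Rodrigues' formula. Define the polynomial $J_K$ by
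$$\sigma J_K(\sigma)=\frac1{(K+1)!}\,\frac{d^K}{d\sigma^K}\big[\sigma^{K+1}(1-\sigma)^K\big].$$
Then $J_K(\sigma)=P_K^{(1,0)}(1-2\sigma)/(K+1)$, where $P_K^{(1,0)}$ is a Jacobi polynomial. Since $\max_{[-1,1]}|P_K^{(1,0)}|=K+1$ (Szegő, 1975, Theorem 7.32.1), we have $|J_K|\le1$ on $[0,1]$.

**Lemma 5.1 (A perturbation of constant sign).** *For $K\ge1$ and $t\in[0,1)$ put $I_K(t)=\int_0^1\frac{\sigma J_K(\sigma)}{1-t+t\sigma}\,d\sigma$. Then*
$$0\le I_K(t)\le\frac{t^K}{(K+1)^2},\qquad \lim_{t\uparrow1}I_K(t)=\frac1{(K+1)^2}.$$

*Proof.* Integrate by parts $K$ times. The boundary terms vanish, leaving
$$I_K(t)=\frac{t^K}{K+1}\int_0^1\Big(\frac{\sigma}{1-t+t\sigma}\Big)^{K+1}(1-\sigma)^K\,d\sigma.$$
For $\sigma\in(0,1]$ the ratio lies in $[0,1]$ and tends to one as $t\uparrow1$. □

It remains to realize this perturbation by monotone ROC curves.

**Proposition 5.2 (Hard segments for AUPR).** *For every $\lambda\in(0,\infty)$, each of $\Phi_{\rm in}$ and $\Phi_{\rm out}$ has a hard segment with $\Delta_K(t)\le t^K$ and $d_K=a/(K+1)^2$ for a constant $a>0$.*

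*Proof for AUPR-In.* Take $\nu_0=\delta_1$. Let $\Omega(u)=\int_0^u\lambda x/(1+\lambda x)\,dx$, and fix $\kappa\in(0,1]$ so small that $\kappa/2<\Omega(1)$ and $3(1+\lambda)\sqrt{2\lambda\kappa}\le2$.

Let $m$ be continuous on $[0,1]$, with $\kappa\sigma/2\le m(\sigma)\le3\kappa\sigma/2$ and $\int_0^1m=\kappa/2$. Define $u_1$ by $\Omega(u_1)=\kappa/2$. Define $\sigma(u)$ by
$$\int_0^{\sigma(u)}m=\Omega(u)\quad(u\le u_1),\qquad \sigma(u)=1\quad(u\ge u_1).$$
On $(0,u_1)$ we have $\kappa\sigma^2/4\le\Omega(u)\le\lambda u^2/2$, so $m(\sigma)\le\frac32u\sqrt{2\lambda\kappa}$. Since $\Omega'(u)\ge\lambda u/(1+\lambda)$, it follows that $\sigma'=\Omega'/m(\sigma)\ge\lambda$.

Put $F(u)=\sigma(u)(1+\lambda u)-\lambda u$. This function is continuous, vanishes at zero, and equals one on $[u_1,1]$. On $(0,u_1)$ it satisfies $F'\ge\sigma'-\lambda\ge0$. Hence $F$ belongs to a law $\rho[m]$ on $[0,1]$.

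Since $\lambda u+1-t+tF=(1+\lambda u)(1-t+t\sigma)$, formula (2) gives
$$1-\Phi_{\rm in}\big((1-t)\delta_1+t\rho[m]\big)=\int_0^1\frac{m(\sigma)}{1-t+t\sigma}\,d\sigma+\Omega(1)-\frac\kappa2.$$
Take $\nu_1=\rho[\kappa\sigma]$ and $\rho_K=\rho[\kappa\sigma(1-J_K/2)]$. The latter is admissible because $|J_K|\le1$ and $I_K(0)=0$. Then $\Delta_K=\kappa I_K/2$, and Lemma 5.1 gives properties (1) and (2).

*Proof for AUPR-Out.* Take $\nu_0=\delta_0$. Let $y:[0,1]\to[0,\lambda]$ be continuous and nondecreasing, piecewise $C^1$ on $(0,1]$, with $y(0)=0$. Suppose that $v(\sigma)=\sigma-(1-\sigma)y(\sigma)$ is strictly increasing. Then $q(v(\sigma))=y(\sigma)/\lambda$ is the quantile function of a law $\rho$. Since $1-t+tv+y=(1+y)(1-t+t\sigma)$,
$$\Phi_{\rm out}\big((1-t)\delta_0+t\rho\big)=t\int_0^1\frac{y\,dv}{1-t+tv+y}=t\int_0^1\frac{m(\sigma)\,d\sigma}{1-t+t\sigma},\qquad m=\frac{y\,v'}{1+y}.\tag{6}$$
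Where $y>0$ and $\sigma<1$, prescribing $m$ amounts to solving
$$y'=\frac{1+y}{1-\sigma}\Big(1-\frac my\Big).\tag{7}$$
The line $y=\beta\sigma$ corresponds to
$$m_\beta(\sigma)=\sigma\Big(\beta-\frac{\beta^2(1-\sigma)}{1+\beta\sigma}\Big),\qquad\text{and}\qquad\partial_\beta m_\beta\ge(1-2\beta)\sigma.$$

Fix $\beta=\min\{\lambda,\frac14\}$, and let $\nu_1$ be the law given by this line. On $(0,\frac12]$ prescribe
$$m(\sigma)=m_\beta(\sigma)+\frac{\beta^2}{25}\,\sigma J_K(2\sigma).$$
Put $\beta_\pm=\beta\pm\beta^2/10$. We have $1-2\beta_+>0.48$, and $(1-\sigma)/(1+\beta_+\sigma)>0.4$ on $(0,\frac12]$. Therefore, on this interval,
$$0<m_{\beta_-}<m<m_{\beta_+}<\beta_-\sigma.\tag{8}$$

Solve (7) backwards from $y(\frac12)=\beta/2$. The solution stays strictly between the lines $\beta_\pm\sigma$. Indeed, at a first contact with the upper line, (7) and (8) would give $y'>\beta_+$. This is impossible, since $y<\beta_+\sigma$ just to the right. The lower line is excluded in the same way.

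The solution therefore exists on $(0,\frac12]$ and tends to zero at zero. By (8), $y>m>0$, so $y'>0$ and $v'=m(1+y)/y>0$. Extend it by $y=\beta\sigma$ on $[\frac12,1]$, and let $\rho_K$ be the resulting law. With $s=t/(2-t)\le t$, formula (6) gives
$$\Delta_K(t)=\frac{t\beta^2}{25}\int_0^{1/2}\frac{\sigma J_K(2\sigma)}{1-t+t\sigma}\,d\sigma=\frac{\beta^2}{50}\,s\,I_K(s).$$
Lemma 5.1 again gives properties (1) and (2).

Both AUPR losses are continuous and have their unique maximum at $\delta_1$. Since $\nu_1\ne\delta_1$ in both constructions, property (3) holds. □

**Proposition 5.3 (Hard segments for threshold metrics).** *For every positive nonincreasing sequence $\eta_K\to0$ with $\eta_1\le\frac12$, detection error has a hard segment with $d_K=\eta_K^2/2$. FPR95 has one with $d_K=\gamma=1$. In both, each $t<1$ has $\Delta_K(t)=0$ for all large $K$.*

*Proof.* For detection error take $\nu_0=\delta_1$, and let $\nu_1$ have distribution function $2u-u^2$. Obtain $\rho_K$ from $\nu_1$ by moving the mass of $(\frac12-\eta_K,\frac12+\eta_K]$ to the right endpoint. This lowers the distribution function, so $\Delta_K\ge0$.

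An optimal threshold for $\nu_t$ is $u_t=0$ if $t\le\frac12$, and $u_t=1-1/(2t)$ otherwise. For $t<1$ we have $u_t<\frac12$, and $\Delta_K(t)=0$ once $u_t\le\frac12-\eta_K$.

At $t=1$ the function minimized for $\nu_1$ is $\frac34+(u-\frac12)^2$ on $[0,1]$, while the minimum for $\rho_K$ is $\frac34+\eta_K^2$. Continuity gives $d_K=\eta_K^2/2$ and $\gamma=\frac18$.

For FPR95 take $\nu_0=\nu_1=\delta_0$. Let $\rho_K$ put mass $(1+1/K)/20$ at one and the rest at zero. Then $\Delta_K(t)=\mathbf 1\{t>K/(K+1)\}$. □

## 6 Lower bounds for every learner

On a known fiber, a learner can move through $\rho_1,\rho_2,\dots$ as fast as it likes (Anonymous, 2026, Proposition 2.2). To bind every learner, we make the use of $\rho_K$ depend on a key that takes about $K$ ID observations to learn.

**The construction.** Fix a hard segment, and let $\Theta=\prod_{K\ge1}\mathbb F_2^K$. For $\theta\in\Theta$ and $t\in[0,1)$, define
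$$P_\theta=\operatorname{Law}\big(Y,(x_K,\langle x_K,\theta_K\rangle)_{K\ge1}\big),\qquad Q_{\theta,t}=\operatorname{Law}(Y,\zeta,\theta).$$
Here $Y\sim\mathrm{Unif}[0,1]$, $x_K\sim\mathrm{Unif}(\mathbb F_2^K)$ and $\zeta\sim\mathrm{Ber}(t)$ are independent. The space $\mathcal X$ is the disjoint union of the two compact product spaces carrying these laws. Distinct $\theta$ give distinct ID laws. Each fiber is mixture-complete, because a countable average of numbers in $[0,1)$ lies in $[0,1)$.

The class consists of rankings $g_{K,z}$ with $K\ge1$ and $z\in\mathbb F_2^K$. Each scores an ID point by its coordinate $Y$. With $q_\nu$ the quantile function of $\nu$, the score of a hidden point is
$$g_{K,z}(Y,\zeta,\theta)=\begin{cases}q_{\nu_0}(Y)&\text{if }z=\theta_K,\ \zeta=0,\\ q_{\rho_K}(Y)&\text{if }z=\theta_K,\ \zeta=1,\\ 1&\text{if }z\ne\theta_K.\end{cases}$$
The rank law is $(1-t)\nu_0+t\rho_K$ when the key $z$ is right, and $\delta_1$ when it is wrong. By property (1), $b(Q_{\theta,t})=\Phi(\nu_t)$. A right key therefore has excess $\Delta_K(t)$, which tends to $d_K$ as $t\uparrow1$. The excess of a wrong key tends to $\gamma$.

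**Theorem 6.1 (The three mixing laws are sharp).** *In each case below there is a family of domains, with a countable class of rankings, disjoint ID and OOD supports, and mixture-complete fibers, that is learnable at the exponential rate. Yet every learner has a fiber on which the following holds.*

1. *For AUPR-In or AUPR-Out and any $\lambda$: $W_n\ge c/n^2$ for all large $n$, where $c>0$ depends only on $\lambda$.*
2. *For detection error and any positive sequence $a_n\downarrow0$ given in advance: $W_n\ge a_n$ for all large $n$.*
3. *For FPR95: $W_n\to1$.*

*Proof.* *An exponential learner.* Put $K=\lceil n/2\rceil$, and output $g_{K,z}$ for the first $z$ that satisfies the $n$ observed equations for $\theta_K$. Each wrong key satisfies them with probability $2^{-n}$. Hence
$$e_n(Q_{\theta,t})\le\Delta_K(t)+2^{K-n},$$
which decays exponentially for each $t<1$.

*An arbitrary learner.* Let $p_n(\theta)$ be the probability under $P_\theta$ that the learner outputs some $g_{K,z}$ with $K>2n$ and $z=\theta_K$. Draw the $\theta_K$ independently and uniformly. Given the sample and the learner's randomness, each $\theta_K$ is uniform on the solutions of $n$ linear equations. There are at least $2^{K-n}$ solutions, so $\mathbb E_\theta\,p_n(\theta)\le2^{-n}$.

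Thus $\sum_np_n(\theta)<\infty$ for almost every $\theta$. Fix such a $\theta$, so that $p_n(\theta)\to0$. With probability $1-p_n(\theta)$, the output has a wrong key or an index $K\le2n$. Fatou's lemma gives, on the fiber of $\theta$,
$$W_n\ge\liminf_{t\uparrow1}e_n(Q_{\theta,t})\ge\big(1-p_n(\theta)\big)\min\{\gamma,d_{2n}\}.$$
Part 1 follows from Proposition 5.2, and part 3 from Proposition 5.3. For part 2, use Proposition 5.3 with $\eta_K=\min\{\frac12,2\sqrt{a_{\lceil K/2\rceil}}\}$, so that $d_{2n}=2a_n$ for large $n$. □

By Theorem 3.2, the exponential learner in part 1 has $W_n=O(n^{-2})$ on every fiber. The best fiberwise uniform rate of that family is therefore exactly $n^{-2}$. A single fiber also shows that the exponent in Theorem 3.2 is right for every $r$, and that Corollary 4.3 fails for FPR95.

**Corollary 6.2 (Sharpness at every rate).** *For either AUPR metric, one mixture-complete fiber has the following property. For every rate $r$ and every positive sequence $\varepsilon_n\to0$, some learner attains $r$ and has $W_n\ge\varepsilon_n/\log^2(2+1/r(n))$ for all large $n$. For FPR95, there is a mixture-complete fiber with $V=1$ on which one learner attains every rate.*

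*Proof.* Fix $\theta$, and output at time $n$ the ranking with index $K_n$ and the right key. For AUPR put $\ell_n=\log(2+1/r(n))$, and take $K_n+1=\lfloor\ell_n\sqrt{a/\varepsilon_n}\rfloor$ for large $n$. Then $K_n/\ell_n\to\infty$, so each $t<1$ eventually has $t^{K_n}\le r(n)$. Meanwhile $W_n\ge d_{K_n}\ge\varepsilon_n/\ell_n^2$.

For FPR95 take $K_n=n$. The excess on each domain is eventually zero, while Fatou's lemma gives $V=1$. □

## 7 Discussion

**What the metric decides.** On mixture-complete fibers, AUROC, AUPR and detection error all obey the rule that a rate exists exactly when $V=0$. They differ in how much of a given learner's rate holds uniformly. By Theorem 6.1, this difference can be a property of the problem and not only of the learner.

**Boundaries.** Smoothness and strict monotonicity of the metric do not suffice even for the dichotomy. Let $\varphi$ be smooth and nondecreasing on $[0,1]$, vanishing exactly on $[0,\frac38]$, and put
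$$\Phi(\nu)=\Phi_{\rm roc}(\nu)+\varphi\Big(\int u^2\,d\nu\Big).$$
This can be an arbitrarily small perturbation of AUROC. We adapt the prefix fiber of Anonymous (2026). Let ID scores be uniform, and let $Q_1,Q_2,\dots$ be uniform on disjoint pairs of points outside the ID support. Let $g_m$ score the $j$th pair by $(\frac12,\frac12)$ if $j<m$, and by $(0,1)$ otherwise. On a mixture with weight $t$ on $\{j\ge m\}$, the excess of $g_m$ is $\varphi((1+t)/4)$. It is eventually zero on every countable mixture. Yet any law on the $g_m$ has excess tending to $\varphi(\frac12)$ on $Q_j$ as $j\to\infty$, so $V>0$.

**Open problems.** Which continuous metrics satisfy Corollary 4.3? Our two positive proofs use different mechanisms, and we know no condition that is both necessary and sufficient. Our lower bounds also use classes built for the purpose. We do not determine the mixing law of AUPR for particular classes, such as linear scores.

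**Takeaway.** On a fiber closed under mixing, exponential convergence on each hidden law guarantees a worst case that is exponential in AUROC, quadratic in AUPR, and vanishing in detection error. In FPR95 it guarantees nothing.
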